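# A Randomized Bundle-Trust-Region Method for Exact Dual Decomposition of Stochastic Programs with Integer First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrangian dual of a two-stage stochastic mixed-integer program whose $n$ first-stage variables are integers of absolute value at most $U$. The convergence theorem of Kim, Petra, and Zavala for asynchronous dual decomposition gives the dual bound in the limit. We give a randomized method that, from any box containing an optimal multiplier, returns one exactly. Each scenario subproblem is solved to optimality $U^2\,\mathrm{poly}(n,\log 2U)$ times in expectation. This count is independent of the costs, the second stage, the number of scenarios, the size of the box, and the delays. The scenarios synchronize $O(n^5\log 2U)$ times, and the work of the master is not counted. For methods that see the data only through subproblem solves, we also show that randomization is necessary: a deterministic method needs $2^{n-1}-2$ solves in the worst case, even with two scenarios and a binary first stage. Polynomial dependence on $U$ is necessary too.

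**Key words.** dual decomposition, bundle methods, randomized algorithms, oracle complexity, finite termination

**AMS subject classifications.** 68W20, 90C10, 90C15, 90C60

## 1. Introduction

A two-stage stochastic mixed-integer program (SMIP) with scenarios $j\in J:=\{1,\dots,N\}$ and probabilities $p_j$ can be written as

$$\min\Big\{\sum_{j\in J}p_j(c^Tx_j+q_j^Ty_j):\ x_1=\dots=x_N,\ (x_j,y_j)\in G_j,\ j\in J\Big\},\tag{1}$$

where the $G_j$ are compact mixed-integer sets. We assume that (1) is feasible and that, for an integer $U\ge1$,

$$x\in\mathbb Z^n\ \text{ and }\ \|x\|_\infty\le U\qquad\text{for all }(x,y)\in G_j,\ j\in J.\tag{2}$$

A binary first stage has $U=1$. The second stage may have any number of continuous and integer variables.

Dual decomposition [3] prices the equality constraints and computes

$$z_{LD}:=\max\Big\{D(\lambda):=\sum_{j\in J}D_j(\lambda_j):\ \sum_{j\in J}\lambda_j=0\Big\},\tag{3}$$

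where

$$D_j(\lambda_j):=\min\{p_j(c^Tx+q_j^Ty)+\lambda_j^Tx:\ (x,y)\in G_j\}.$$

A *solve* of scenario $j$ returns $D_j(\lambda_j)$ and the first-stage part of a minimizer. Each solve is a mixed-integer program, so we measure effort by the number of solves. We write $z(\Delta)$ for the value of (3) under the additional constraint $\|\lambda\|_\infty\le\Delta$.

Kim, Petra, and Zavala [16] introduced an asynchronous bundle-trust-region (BTR) method for (3). Their Theorem 3.3, which does not require (2), states that $D(\lambda^k)\to z_{LD}$ and gives no count of solves. Convergence has since been proved for asynchronous level, proximal bundle, and subgradient methods [14, 11, 17]. Rates are known for asynchronous bundle methods on smooth problems [4], for periodic block updates [25], and for serial proximal bundle methods [8, 18]. For decomposable functions, the number of oracle calls can be made nearly linear in the total dimension and logarithmic in the accuracy [9]. All of these bounds depend on a target accuracy or on the conditioning of the data.

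Exact solution has also been studied. A cutting-plane method that keeps every cut is finite, but a binary scenario can supply $2^n$ cuts. The ellipsoid method [13] needs a number of solves that grows with the encoding length of the data. The preprocessing of Frank and Tardos [12] removes the dependence on the objective, but not on the dimension and vertex complexity of $\mathrm{conv}(G_j)$. Tardos's algorithm [23] needs an explicit list of constraints.

The closest results are those of Dadush, Végh, and Zambelli [7] and Jiang [15]. The oracle bound in [7] depends on a condition number of the matrix together with the right-hand side, and in (3) the costs form the right-hand side. The bound in [15] requires optimal solutions of bounded encoding length, which multipliers need not have. To our knowledge, no bound that is polynomial in $n$ and independent of the numerical data was known, even for $N=2$ and $U=1$.

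We prove such a bound. Under (2), for every $\Delta>0$, our method finds a multiplier attaining $z(\Delta)$ after an expected $U^2\,\mathrm{poly}(n,\log 2U)$ solves per scenario (Theorem 3.3). The value is $z_{LD}$ whenever the box contains an optimal multiplier, and overestimating $\Delta$ does not affect the bound. No deterministic method that sees the data only through solves has such a guarantee (Theorem 4.1). No such method, even a randomized one, has it for continuous first-stage variables (Theorem 4.2).

The difficulty is that the slacks of the cuts at the optimum can occupy exponentially many different scales, and a deterministic method can be made to visit them one at a time. We draw cuts at random, so that a master step passes a fixed fraction of their distribution. We then bound how often this can happen.

Several ingredients are borrowed. Sampling of convex sets for optimization appears in [2], sampling of constraints in [6], and the isolation argument in [20, 1]. Our master uses Lagrangian cuts [5], centerpoints [22], and the algorithmic form of Carathéodory's theorem [13].

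Section 2 develops the method for a single scenario. Section 3 coordinates the scenarios and proves the main theorem. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. A Randomized Bundle-Trust-Region Algorithm

Fix $\Delta>0$. In this section $\lambda\in\mathbb R^n$ is the multiplier of one scenario, and we solve

$$\phi_j(a):=\max\{D_j(\lambda)-a^T\lambda:\ \|\lambda\|_\infty\le\Delta\}\tag{4}$$

exactly for suitable $a\in\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(a,r)$ is a closed Euclidean ball.

Let $Z:=\mathbb Z^n\cap[-4U,4U]^n$, and let $\mathcal H$ be the set of hyperplanes spanned by points of $Z$. A *cell* is a connected component of $(-2U,2U)^n\setminus\bigcup\mathcal H$. We define

$$\Gamma:=(8U+1)^{n^2}\ge|\mathcal H|,\quad L:=8nU,\quad \beta:=n!\,(4U)^n,\quad \sigma:=\frac1{(n+1)!\,n\,\beta^{n+1}}.$$

These objects depend only on $n$ and $U$, and $\log(1/\sigma)=O(n^2\log 2nU)$.

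**Lemma 2.1.** *Let $C$ be a cell.*

*(a) There is a point $a_C$ with $\mathbb B(a_C,\sigma)\subseteq\bar C$.*

*(b) For $S\subseteq Z$, either $\bar C\subseteq\mathrm{conv}(S)$, or there is $H\in\mathcal H$ such that $S$ lies in the closed side of $H$ that does not contain $C$.*

*Proof.* Each $H\in\mathcal H$ has an integer equation with coefficients at most $\beta$ in absolute value. The facets of $\bar C$ lie in members of $\mathcal H$. By Cramer's rule, the coordinates of each vertex of $\bar C$ have a common denominator at most $n!\beta^n$. A vertex outside $H$ is therefore at distance at least $1/(n!\,n\,\beta^{n+1})$ from $H$. Let $a_C$ be the average of $n+1$ affinely independent vertices. They lie in one closed side of $H$ and are not all in $H$, which gives (a).

If $\mathrm{conv}(S)$ is not full-dimensional, then $S$ lies in a member of $\mathcal H$. Otherwise $\mathrm{conv}(S)$ is an intersection of half-spaces bounded by members of $\mathcal H$. Both cases give (b). ∎

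Now fix $j$ and $C$, set $a:=a_C$, and define

$$F(\lambda):=a^T\lambda-D_j(\lambda)+3U\sum_{i=1}^n\max\{0,|\lambda_i|-\Delta\}.$$

By (2), there are a set $X\subseteq Z$ and real numbers $f(x)$ such that

$$F(\lambda)=\max_{x\in X}\ell_x(\lambda),\qquad \ell_x(\lambda):=(a-x)^T\lambda-f(x),\qquad\|a-x\|_1\le L.$$

One solve gives $F(\lambda)$ and a cut $\ell_x$ that is active at $\lambda$.

The first two terms of $F$ together have slope at most $3U$ in each coordinate. Hence projection onto $[-\Delta,\Delta]^n$ does not increase $F$, and $F$ has a minimizer $\lambda^\circ$ in this box. Write $F^\circ:=F(\lambda^\circ)$, and call $r_x:=F^\circ-\ell_x(\lambda^\circ)\ge0$ the *slack* of $x$.

**Lemma 2.2.** *If $S\subseteq X$ and $a\in\mathrm{conv}(S)$, then for all $\lambda$,*

$$\max_{x\in S}\ell_x(\lambda)\ge F^\circ+\sigma\|\lambda-\lambda^\circ\|-\max_{x\in S}r_x.\tag{5}$$

*Moreover,*

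$$\sigma\|\lambda-\lambda^\circ\|\le F(\lambda)-F^\circ\le L\|\lambda-\lambda^\circ\|_\infty,\tag{6}$$

*and $\lambda^\circ$ attains $\phi_j(a')$ for every $a'\in\bar C$.*

*Proof.* By Lemma 2.1, $\mathbb B(a,\sigma)\subseteq\bar C\subseteq\mathrm{conv}(S)$. Since $\ell_x(\lambda)=F^\circ+(a-x)^T(\lambda-\lambda^\circ)-r_x$, we obtain (5).

Optimality of $\lambda^\circ$ means that $a\in\mathrm{conv}\{x:r_x=0\}$. Applying (5) to this set gives the first inequality of (6). The second follows from $\|a-x\|_1\le L$. The same convex hull contains $\bar C$, so $\lambda^\circ$ remains a minimizer when $a$ is replaced by $a'\in\bar C$. The penalty vanishes on the box, which proves the last claim. ∎

### 2.1. Algorithmic Steps

We use two published results as subroutines.

**(E)** *Ellipsoid method* [21]. Suppose that a convex $L$-Lipschitz function on $\mathbb R^n$ has a minimizer in a given ball of radius $R$. For $\delta\le1/2$, a point with error at most $\delta LR$ can be found with $O(n^2\log(1/\delta))$ evaluations of the function and a subgradient.

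**(S)** *Sampling* [10, 19], after rounding as in [13]. Suppose that a convex body $K$ is given by a membership oracle, with known balls $\mathbb B(\mu,r)\subseteq K\subseteq\mathbb B(\mu,R)$. A point whose law is within total variation distance $\delta$ of the uniform law on $K$ can be generated with $\mathrm{poly}(n,\log(R/r),1/\delta)$ oracle calls and arithmetic operations.

The algorithm maintains a center $\mu$ and a number $\gamma>0$ with

$$F(\mu)-F^\circ\le\gamma.\tag{7}$$

Its parameters are

$$T:=\lceil\log_2(640n^2L/\sigma)\rceil,\qquad m:=\lceil16nT\ln(8\Gamma)\rceil,\qquad\chi:=\frac{\sigma^2}{16L^2}.$$

A *draw* from a convex body $K$ is a tuple $\omega=(s,s',t,g)$ of independent uniform elements $s,s'\in K$, $t\in\{1,\dots,T\}$, and $g\in[-1,1]^n$. It defines a trial point $\nu$ through

$$b:=s+\frac{s-s'}n,\qquad\rho:=2^{-t}\|s-s'\|,\qquad\nu:=b+\rho g.\tag{8}$$

**Algorithm 1** (Randomized BTR method for scenario $j$ and cell $C$).

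1. Set $\mu\leftarrow0$ and $\gamma\leftarrow L\Delta$.
2. Make $m$ independent draws from $K:=\{\lambda:F(\lambda)\le F(\mu)+\gamma\}$, using (S) with $\delta=1/(8m)$ for each $s$ and $s'$.
3. Solve the subproblem at the $m$ trial points. Let the bundle $\mathcal B$ contain the resulting cuts and any selection of older cuts.
4. Minimize $\max_{x\in\mathcal B}\ell_x(\lambda)$ over the trust region $\|\lambda-\mu\|_\infty\le\gamma/\sigma$. Let $\hat\mu$ be a solution, let $\underline F$ be the value, and set $\hat\gamma:=F(\hat\mu)-\underline F$.
5. If $\hat\gamma=0$, return $\hat\mu$. If $\hat\gamma<\gamma$, take the serious step $(\mu,\gamma)\leftarrow(\hat\mu,\hat\gamma)$.
6. Apply (E) on $\mathbb B(\mu,\gamma/\sigma)$ to find $\mu'$ with error at most $\chi\gamma$. Set $(\mu,\gamma)\leftarrow(\mu',\chi\gamma)$ and go to step 2.

By (6), condition (7) holds initially and implies $\|\mu-\lambda^\circ\|\le\gamma/\sigma$. Hence $\underline F\le F^\circ$, steps 5 and 6 preserve (7), and a returned point equals $\lambda^\circ$. Also,

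$$\mathbb B(\mu,\gamma/L)\subseteq K\subseteq\mathbb B(\mu,3\gamma/\sigma).$$

The ratio of these radii does not involve $\gamma$, so an iteration uses $\mathrm{poly}(n,\log 2U)$ solves.

### 2.2. Convergence Analysis

We compare iterations after rescaling. For $\epsilon>0$, let

$$F_\epsilon(\lambda):=\frac{F(\lambda^\circ+\epsilon\lambda)-F^\circ}{\epsilon}=\max_{x\in X}\Big\{(a-x)^T\lambda-\frac{r_x}{\epsilon}\Big\},\qquad K_\epsilon:=\{F_\epsilon\le1\}.$$

As $\epsilon$ decreases, no piece of $F_\epsilon$ increases, so $K_\epsilon$ can only grow. By (6),

$$\mathbb B(0,1/L)\subseteq K_\epsilon\subseteq\mathbb B(0,1/\sigma).\tag{9}$$

Construction (8) commutes with translation and scaling. A draw in step 2 therefore corresponds to a draw from $K_\epsilon$ with

$$\epsilon:=F(\mu)+\gamma-F^\circ\in[\gamma,2\gamma].\tag{10}$$

Let $P_\epsilon$ be the law of an exactly uniform draw from $K_\epsilon$. Call $\omega$ *$\epsilon$-good* if $s,s'\in K_\epsilon$ and

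- (i) $4L\rho\le F_\epsilon(b)-1<8L\rho$;
- (ii) at $\nu$, one piece of $F_\epsilon$ exceeds every other piece by at least $\rho/(2L)$.

We denote the index of this piece by $x_\epsilon(\omega)$. The first lemma shows that good draws produce cuts facing every direction.

**Lemma 2.3.** *For every $\epsilon>0$ and every unit vector $u$,*

$$P_\epsilon\big(\omega\text{ is }\epsilon\text{-good and }(a-x_\epsilon(\omega))^Tu>0\big)\ge\frac1{16nT}.$$

*Proof.* Write $K=K_\epsilon$. Let $A$ be the $(n-1)$-dimensional volume of the projection of $K$ along $u$, with $A=1$ if $n=1$. Let $\tau(s'):=\max\{\tau:s'+\tau u\in K\}$. Integration over the chords parallel to $u$ and the Cauchy–Schwarz inequality give $\mathbb E\,\tau(s')\ge\mathrm{vol}(K)/(2A)$.

Given $s'$, the point $b$ is uniform on $K+(K-s')/n$. This set has volume between $\mathrm{vol}(K)$ and $e\,\mathrm{vol}(K)$. It contains $K+[0,\tau(s')/n]u$, whose part outside $K$ has volume $A\tau(s')/n$. Therefore

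$$P_\epsilon\big(b\in(K+\mathbb R_+u)\setminus K\big)\ge\frac1{2en}.$$

Put $\eta:=1/(40n^2)$. Convexity and $F_\epsilon(0)=0$ give $\{F_\epsilon\le1+\eta\}\subseteq(1+\eta)K$. Thus

$$P_\epsilon\big(1<F_\epsilon(b)\le1+\eta\big)\le(1+\eta)^n-1\le\frac1{20n}.$$

With probability at least $1/(8n)$, then,

$$b\in K+\mathbb R_+u\qquad\text{and}\qquad F_\epsilon(b)-1>\eta.\tag{11}$$

We always have $F_\epsilon(b)-1\le L\|s-s'\|$ and $\|s-s'\|\le2/\sigma$. Under (11), the unique integer $t$ satisfying (i) therefore obeys $4\le2^t<16L/(\sigma\eta)$. It is drawn with probability $1/T$.

Fix such $s,s',t$, and fix all coordinates of $g$ except $g_i$. As a function of $g_i$, the value $F_\epsilon(\nu)$ is a maximum of lines with slopes $\rho(a_i-x_i)$, so it has at most $8U$ breakpoints. The probability that $g_i$ is within $1/(2L)$ of a breakpoint is at most $8U/(2L)=1/(2n)$.

With probability at least $1/2$, this happens for no $i$. In that case, let $x$ be active at $\nu$, and let $x'\in X$ differ from $x$ in coordinate $i$. The piece $x$ stays active when $g_i$ moves by $1/(2L)$ in either direction, and the two slopes differ by at least $\rho$. This gives (ii).

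Finally, the value of the piece $x$ at $b$ is at least $F_\epsilon(b)-2L\rho>1$, while its values on $K$ are at most $1$. Since $b\in K+\mathbb R_+u$, we have $(a-x)^Tu>0$. Multiplying the three probabilities completes the proof. ∎

For $\epsilon'<\epsilon$, define

$$\pi(\epsilon,\epsilon'):=P_\epsilon\big(\omega\text{ is }\epsilon\text{-good and }r_{x_\epsilon(\omega)}\ge4L\epsilon'/\sigma\big).$$

This is the mass of good draws whose cuts are irrelevant at scale $\epsilon'$. Its total is bounded, however far apart the scales are.

**Lemma 2.4.** *Every decreasing sequence of positive numbers $\epsilon_1,\epsilon_2,\dots$ satisfies*

$$\sum_k\pi(\epsilon_k,\epsilon_{k+1})\le\Sigma:=(12L^2+1)\big(1+2n\ln(L/\sigma)\big).$$

*Proof.* Fix $\omega$, and call $k$ a *hit* if $\omega$ belongs to the event defining $\pi(\epsilon_k,\epsilon_{k+1})$. The sequence $h_k:=F_{\epsilon_k}(\nu)$ is nonincreasing. At a hit, (i) gives $\rho>0$ and

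$$1+3L\rho\le h_k\le1+9L\rho.$$

At a hit we also have $\|\nu\|_\infty\le4/\sigma$, by (8) and (9). The piece $x_{\epsilon_k}(\omega)$ of $F_{\epsilon_{k+1}}$ is therefore nonpositive at $\nu$. By (ii), every other piece is at most $h_k-\rho/(2L)$, which is positive. Hence $h_{k+1}\le h_k-\rho/(2L)$. It follows that $\omega$ has at most $12L^2+1$ hits.

Let $v_k:=\mathrm{vol}(K_{\epsilon_k})^2$ and $v_0:=0$. The sets $K_{\epsilon_k}\times K_{\epsilon_k}$ are nested. If $(s,s')$ first belongs to the $i$th of them, its density under each $P_{\epsilon_k}$ is at most $1/v_i$. The law of $(t,g)$ does not depend on $k$. Integrating the bound on hits gives

$$\sum_k\pi(\epsilon_k,\epsilon_{k+1})\le(12L^2+1)\sum_i\frac{v_i-v_{i-1}}{v_i}\le(12L^2+1)\Big(1+\ln\frac{\sup_iv_i}{v_1}\Big).$$

By (9), the last ratio is at most $(L/\sigma)^{2n}$. ∎

We can now bound the number of iterations.

**Theorem 2.5.** *Let $Q:=\lfloor8m\Sigma\rfloor+1=O(U^2n^{10}\log^3 2nU)$. Under (2), Algorithm 1 returns $\lambda^\circ$ after at most $2Q$ iterations in expectation. For every integer $k\ge4Q$, it takes more than $k$ iterations with probability at most $e^{-k/8}$.*

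*Proof.* Condition on the history before an iteration, and let $\epsilon$ be given by (10). Let $S$ be the set of indices $x_\epsilon(\omega)$ of its good draws. The cuts indexed by $S$ belong to $\mathcal B$, because each is the only active cut at its trial point. Define

$$\psi(r):=P_\epsilon\big(\omega\text{ is }\epsilon\text{-good and }r_{x_\epsilon(\omega)}\ge r\big).$$

Call the iteration *successful* if

$$a\in\mathrm{conv}(S)\qquad\text{and}\qquad\psi(r_x)\ge\frac1{8m}\ \text{ for all }x\in S.$$

Suppose first that the draws are exactly uniform. For $H\in\mathcal H$, let $u_H$ be its unit normal pointing from $a$ toward $H$. If $a\notin\mathrm{conv}(S)$, Lemma 2.1(b) gives an $H$ with $(a-x)^Tu_H<0$ for all $x\in S$. By Lemma 2.3, this has probability at most $\Gamma e^{-m/(16nT)}\le1/8$.

Next, a single draw is good with $\psi(r_x)<1/(8m)$ with probability less than $1/(8m)$. To see this, evaluate $\psi$ at the smallest slack with that property, if there is one. The second condition thus fails with probability at most $1/8$.

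Using (S) changes these probabilities by at most $2m/(8m)=1/4$ in total. Each iteration is therefore successful with conditional probability at least $1/2$.

Consider a successful iteration, and put $r:=\max_{x\in S}r_x$. By (5),

$$F^\circ\ge\underline F\ge F^\circ+\sigma\|\hat\mu-\lambda^\circ\|-r.$$

Hence $\|\hat\mu-\lambda^\circ\|\le r/\sigma$ and $\hat\gamma\le Lr/\sigma+r\le2Lr/\sigma$. If the algorithm does not stop, the next scale satisfies

$$\epsilon'\le2\chi\hat\gamma\le\frac{\sigma r}{4L},$$

and so $\pi(\epsilon,\epsilon')\ge\psi(r)\ge1/(8m)$.

The scales decrease in every iteration, because $\epsilon'\le2\chi\gamma<\epsilon$. Lemma 2.4 applies to the realized sequence, so the algorithm stops no later than its $Q$th successful iteration. The number of iterations is thus stochastically dominated by the number of fair coin tosses needed for $Q$ heads. This has mean $2Q$, and Hoeffding's inequality gives the tail bound. ∎

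## 3. Asynchronous Coordination of the Scenarios

Let $\phi:=\sum_j\phi_j$. Linear programming duality gives

$$z(\Delta)=\min_{a\in\mathbb R^n}\phi(a),\qquad\phi_j(a)=\min_{(x,y)\in\mathrm{conv}(G_j)}\big\{p_j(c^Tx+q_j^Ty)+\Delta\|x-a\|_1\big\}.\tag{12}$$

The second formula shows that $\phi$ has a minimizer in $[-U,U]^n$.

In a *round*, the master announces a cell $C$. Each scenario runs Algorithm 1 and reports its result $\lambda_j(C)$ together with $D_j(\lambda_j(C))$. These runs exchange no information, so their solves may be assigned to any workers and interleaved in any order. The round ends when every scenario has reported.

By Lemma 2.2, $\phi$ is affine on $\bar C$, and the round reveals this affine function. Its gradient is

$$\nabla_C:=-\sum_{j\in J}\lambda_j(C).$$

For $a\in(-2U,2U)^n$ we have $\partial\phi(a)=\mathrm{conv}\{\nabla_C:a\in\bar C\}$. One round therefore gives $\phi(a)$ and a subgradient.

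A round also evaluates directional derivatives. Let $a[u]:=a+\delta u$, where $\delta>0$ is so small that $a[u]$ is strictly on the same side as $a$ of every $H\in\mathcal H$ not containing $a$. Choosing $\delta$ requires no solves. Every closed cell containing $a[u]$ also contains $a$. For such a cell, $\phi'(a;u)=\nabla_C^Tu$, and $\nabla_C$ is a subgradient of $\phi'(a;\cdot)$ at $u$. Since $\phi$ is affine on the segment from $a$ to $a[u]$, we also have

$$\partial\phi(a[u])=\{w\in\partial\phi(a):\ w^Tu=\phi'(a;u)\}.\tag{13}$$

### 3.1. Algorithmic Steps

The centerpoint theorem [22] states that a finite nonempty set $\mathcal V\subset\mathbb R^n$ has a point $v\in\mathrm{conv}(\mathcal V)$ such that every closed half-space containing $v$ contains at least $|\mathcal V|/(n+1)$ points of $\mathcal V$.

For a convex function $h$, the procedure $\mathrm{Search}(h,\mathcal V)$ evaluates $h$ and a subgradient $\zeta$ at a centerpoint $v$ of $\mathcal V$. It deletes every $v'\in\mathcal V$ with $\zeta^T(v'-v)\ge0$ and repeats until $\mathcal V$ is empty. It returns the best point evaluated.

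We use two kinds of candidate sets, each of size at most $\Gamma^n$:

- $\mathcal V_0$ consists of the points of $[-U,U]^n$ that are the unique common point of $n$ members of $\mathcal H$.
- For $d\ne0$, $\mathcal V(d)$ consists of the points that are the unique common point of $\{u:d^Tu=1\}$ and $n-1$ members of $\mathcal H$ translated to the origin.

**Algorithm 2** (Master).

1. Compute $a^*:=\mathrm{Search}(\phi,\mathcal V_0)$. Set $a\leftarrow a^*$, $w\leftarrow0$, $\kappa\leftarrow1$, and $\lambda\leftarrow0\in\mathbb R^{Nn}$.
2. Run a round at a cell $C$ with $a\in\bar C$. If $\nabla_C=w$, return $\lambda+\kappa\lambda(C)$.
3. Let $d:=w-\nabla_C$ and $h(u):=\phi'(a;u)-w^Tu$. Compute $u:=\mathrm{Search}(h,\mathcal V(d))$ and $\tau:=h(u)$.
4. Make the following updates in order, and go to step 2:

$$\lambda\leftarrow\lambda+\frac{\kappa\tau}{1+\tau}\lambda(C),\qquad\kappa\leftarrow\frac\kappa{1+\tau},\qquad w\leftarrow w+\tau d,\qquad a\leftarrow a[u].$$

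Step 1 minimizes $\phi$. The other steps combine scenario multipliers that are optimal at $a^*$ so that they sum to zero.

### 3.2. Convergence Analysis

**Lemma 3.1.** *$\mathrm{Search}(h,\mathcal V)$ makes at most $(n+1)\ln|\mathcal V|+1$ evaluations. It returns $v\in\mathrm{conv}(\mathcal V)$ with $h(v)\le\min_{\mathcal V}h$.*

*Proof.* Each evaluation deletes at least a fraction $1/(n+1)$ of the remaining points. By convexity, a deleted point is no better than the point just evaluated. ∎

**Lemma 3.2.** *The point $a^*$ minimizes $\phi$. At every execution of step 2 we have $w\in\partial\phi(a)$ and $a^*\in\bar C$. Step 3 is executed at most $n$ times, always with $\tau\ge0$.*

*Proof.* The cube $[-U,U]^n$ is a union of closed cells, and $\phi$ is affine on each. Hence $\mathcal V_0$ contains a minimizer of $\phi$. By Lemma 3.1, $a^*$ is a minimizer, so $0\in\partial\phi(a^*)$.

Suppose that $w\in\partial\phi(a)$ at step 3, so that $h\ge0$. The translated hyperplanes include the coordinate hyperplanes. They therefore divide $\{u:d^Tu=1\}$ into pointed polyhedra, on each of which $h$ is affine. Thus the minimum of $h$ over this hyperplane is attained in $\mathcal V(d)$. Lemma 3.1 and linear programming duality give

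$$0\le\tau=\min\{h(u'):d^Tu'=1\}=\max\{\tau':w+\tau'd\in\partial\phi(a)\}.$$

We have $(w+\tau d)^Tu=\phi'(a;u)$ and $\nabla_C^Tu=w^Tu-1<\phi'(a;u)$. By (13), $\partial\phi(a[u])$ is a face of $\partial\phi(a)$ that contains $w+\tau d$ but not $\nabla_C$. The invariant is preserved and the dimension drops. Once the dimension is zero, step 2 returns.

Finally, every closed cell containing $a[u]$ contains $a$, and by induction it contains $a^*$. ∎

The main result follows.

**Theorem 3.3.** *Assume (2), and let $\Delta>0$. Allocate the solves to workers in any way such that every requested solve is eventually completed. Then Algorithm 2 terminates with probability one, and its output $\lambda$ always satisfies*

$$\sum_{j\in J}\lambda_j=0,\qquad\|\lambda\|_\infty\le\Delta,\qquad D(\lambda)=z(\Delta).$$

*In particular, $D(\lambda)=z_{LD}$ if (3) has an optimal solution in the box.*

*The algorithm uses $O(n^5\log 2U)$ rounds. The expected number of solves of each scenario is at most*

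$$U^2\,\mathrm{poly}(n,\log 2U),$$

*for a polynomial with absolute coefficients. For $\delta\in(0,1)$, with probability at least $1-\delta$, no scenario is solved more than $U^2\,\mathrm{poly}(n,\log 2U)\log(2N/\delta)$ times.*

*Proof.* Step 4 preserves the identity $\sum_j\lambda_j=\kappa w$. It also keeps $\lambda$ a nonnegative combination of the vectors $\lambda(C)$ from step 2, with total weight $1-\kappa$. The output is therefore a convex combination of these vectors, and its blocks sum to $\kappa(w-\nabla_C)=0$.

By Lemmas 2.2 and 3.2, each of the $\lambda_j(C)$ involved attains $\phi_j(a^*)$. So does their convex combination. By (12),

$$D(\lambda)=\sum_{j\in J}\big(D_j(\lambda_j)-\lambda_j^Ta^*\big)=\phi(a^*)=z(\Delta).$$

By Lemmas 3.1 and 3.2, the number of rounds is at most

$$R:=(n+1)\big(n(n+1)\ln\Gamma+2\big)=O(n^5\log 2U).$$

In each round, a scenario performs at most $2Q$ iterations in conditional expectation, and each iteration costs $\mathrm{poly}(n,\log 2U)$ solves. This proves the expected bound. For the last claim, apply the tail bound of Theorem 2.5 with $k=4Q+\lceil8\ln(NR/\delta)\rceil$ to each of the at most $NR$ runs of Algorithm 1. ∎

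### 3.3. Unknown Radius and Master Effort

If no valid $\Delta$ is known, one can run Algorithm 2 with radii that increase to infinity at any speed. Since $z(\cdot)$ is concave and nondecreasing, two equal successive values certify that $z_{LD}$ has been reached. The bound on solves is multiplied by the number of radii tried.

The master of Algorithm 2 handles exponentially many candidates. This can be avoided at the price of a polynomial dependence on $N$. Eliminate $\lambda_N$, and treat $D$ as a single scenario of dimension $n':=(N-1)n$ with bound $2U$.

With $\beta$ computed for these parameters, take $a=(\theta,\theta^2,\dots,\theta^{n'})$, where $\theta=1/(4\beta)$. At $a$, the integer affine form defining any $H\in\mathcal H$ is a polynomial in $\theta$. It has the sign of its lowest nonzero coefficient and absolute value at least $\theta^{n'}/2$. Thus the closed cell of $a$ contains $0$, and Section 2 applies with $\sigma=\theta^{n'}/(2n'\beta)$.

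If the box contains an optimal multiplier, one run of Algorithm 1 now solves (3). The linear programs in step 4 can be written with small integer matrices, so [24] solves them in a polynomial number of operations, independent of the right-hand side. This variant uses an expected $\mathrm{poly}(N,n,U)$ solves and real arithmetic operations, counting square roots and uniform random numbers as operations. It needs all scenarios at every trial point.

## 4. Lower Bounds

In this section a method sees the scenario data only through solves. Any finite list of first-stage points with prescribed costs is a scenario of (1): binary second-stage variables select one point and pay its cost. We describe scenarios by such lists, with $p_j$ absorbed into the costs.

**Theorem 4.1.** *Let $n\ge3$, and let a deterministic method output a multiplier after at most $2^{n-1}-3$ solves of scenario 1. There is a feasible instance with $N=2$, a binary first stage, and an optimal multiplier in the unit box, on which the output is not optimal.*

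*Proof.* Scenario 2 consists of $\mathbf 0$ and $\mathbf 1$ at cost zero. Scenario 1 consists of all of $\{0,1\}^n$.

We maintain a set $E$ of points whose costs $f(x)$ in scenario 1 have been fixed. Initially $E=\{\mathbf 0,\mathbf 1\}$, with cost $1$. Every other point costs $\alpha+w^Tx$, where $(\alpha,w)$ ranges over a nonempty relatively open set $O\subset\mathbb R\times\mathbf 1^\perp$. Initially $O$ is given by $|\alpha|+\|w\|_1<1/2$. Throughout $O$, all past answers will be valid and

$$f(x)>\alpha+w^Tx\qquad\text{for all }x\in E.\tag{14}$$

Given a query to scenario 1, choose $(\alpha,w)\in O$ so that the objective values of the points outside $E$ differ from one another and from those of the points in $E$. This is possible because $\alpha$ is free and no two points outside $E$ differ by a multiple of $\mathbf 1$.

If a point of $E$ is a minimizer, return it. Otherwise add the unique minimizer $x$ to $E$. Fix its cost slightly above $\alpha+w^Tx$, so that it remains the unique minimizer, and return it. In both cases the answer is strictly better than every point outside $E$. Both invariants therefore hold after $O$ is shrunk to a small neighborhood of $(\alpha,w)$.

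Treat the output as one more query. Its dual value is then constant on $O$. Besides $\{\mathbf 0,\mathbf 1\}$, there are $2^{n-1}-1$ pairs $\{x,\mathbf 1-x\}$, so one of them avoids $E$. Averaging over this pair, and over scenario 2, gives

$$D_1(\lambda)\le\alpha+\tfrac12\mathbf 1^T\lambda,\qquad D_2(-\lambda)\le-\tfrac12\mathbf 1^T\lambda.$$

By (14), both are equalities at $\lambda=-w$. Hence $z_{LD}=\alpha$ throughout $O$. The constant value of the output is at most $\alpha$ on the open set $O$, so it is strictly less than $\alpha$ at every point of $O$. ∎

The theorem covers the methods of [16] under any deterministic rules for their free choices and any fixed order of completions. The next result shows that the dependence on $U$ cannot be logarithmic.

**Theorem 4.2.** *Let a randomized method output a multiplier after at most $U-1$ solves of scenario 1. There is a feasible instance with $N=2$ and $n=1$, satisfying (2) and having an optimal multiplier in the unit box, on which the output is not optimal with probability at least $1/2$.*

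*Proof.* Let $B:=14U^2$. Draw independent uniform digits $d_1,\dots,d_U\in\{0,\dots,B-1\}$, and define

$$\xi_k:=\sum_{i\le k}d_iB^{-i},\qquad M_k(\lambda):=2UB^{-k}-(U+1-k)|\lambda-\xi_k|.$$

Scenario 2 is the point $0$ at cost zero. Scenario 1 contains the points $\pm(U+1-k)$, with the costs that produce the two pieces of $M_k$. It also contains the point $0$ at cost $1$, which is never a minimizer. The dual function is then $\min_kM_k$.

For $i>k$ we have $|\xi_i-\xi_k|\le B^{-k}$. Hence $M_k(\xi_U)\ge UB^{-k}\ge M_U(\xi_U)$ for $k<U$, and $\xi_U$ is the unique maximizer. The same estimate gives

$$|\lambda-\xi_k|>3UB^{-k}\quad\Longrightarrow\quad M_i(\lambda)>M_k(\lambda)\ \text{ for all }i>k.\tag{15}$$

Pad the run to $U-1$ queries of scenario 1, and regard the output as query $U$. Break ties by the smallest $x$. Consider the simulation in which query $k$ is answered from $M_1,\dots,M_k$ alone. In this simulation, query $k$ is independent of $d_k$. It lies within $3UB^{-k}$ of $\xi_k$ with probability at most $(6U+1)/B\le1/(2U)$.

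With probability at least $1/2$, this happens for no $k$. By (15), the simulation then agrees with the true run, and the output differs from $\xi_U$. Averaging over the digits gives a fixed instance. ∎

Dividing $x$ by $U$ turns these examples into instances with one continuous first-stage variable in $[-1,1]$. Since $U$ is arbitrary, without integrality the number of solves has no bound in terms of the dimension and range of the first stage.

## 5. Summary and Directions of Future Work

For a bounded integer first stage, convergence in the limit can be replaced by exact termination. Given a box containing an optimal multiplier, the expected number of solves per scenario is polynomial in $n$ and $U$ and depends on nothing else. For methods that see the data only through solves, such a guarantee needs both randomization and integrality.

The result is theoretical, and we report no experiments. The polynomial has high degree, the solves must be exact, and every round waits for all scenarios. Natural next steps are to lower the degree, to close the gap between $U$ and $U^2$, and to remove the remaining synchronization. It would also be useful to combine the bound independent of $N$ with a polynomial-time master.
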